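\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\alg}{\texttt{PISCO}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
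\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\barx}{\overline{\boldsymbol{x}}}
\newcommand{\barX}{\overline{\boldsymbol{X}}}
\newcommand{\one}{\boldsymbol{1}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}

\title{A Short Convergence Proof for Gradient Tracking\\ over Semi-Decentralized Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \alg~algorithm of Wang and Chi combines gradient tracking, local updates and random access to a server. Their main theorem bounds its convergence rate on smooth nonconvex problems with arbitrarily heterogeneous data. We give a short, self-contained proof of this theorem for its entire range of step-sizes. The proof measures whole trajectories in one root-mean-square norm and bounds every displacement by the size of the search directions. The effect of the network and of the local updates then reduces to two linear inequalities between numbers, and we substitute one into the other. No Lyapunov function, matrix recursion or separate recursion for the local drift is needed. The argument also gives explicit constants under weaker step-size conditions.
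\end{abstract}

\section{Introduction}

Suppose that $n$ agents, each holding a dataset $\mathcal{D}_i$ of $m$ samples, want to solve
\begin{equation*}
\min_{\bx\in\R^d} f(\bx):=\frac1n\sum_{i=1}^n f_i(\bx),\qquad f_i(\bx):=\frac1m\sum_{\bz\in\mathcal{D}_i}\ell(\bx;\bz),
\end{equation*}
where the loss $\ell$ may be nonconvex and the datasets may be unrelated to one another. In a \emph{semi-decentralized} network, a communication round is an exact average through a server with probability $p$, and a gossip step between neighbors otherwise. Wang and Chi \cite{WC23} introduced \alg~for this model. Their Theorem~1 yields a linear speedup in both the number of agents and the number of local updates, and it quantifies the benefit of occasional server access.

The proof in \cite{WC23} rests on eight lemmas. It estimates the successive increments, the local drift, the consensus error and the tracking error round by round. It then arranges the last two into a $2\times2$ linear system, bounds its spectral radius, inverts it, and resolves a further feedback loop through the averaged tracking variable. We show that most of this work can be avoided.

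\subsection{Our contributions}

We prove \cite[Theorem 1]{WC23} in full, using none of the lemmas of that paper.
\begin{enumerate}
\item \emph{One number controls all motion.} Agents move only by mixing and by stepping along their tracking variables. Hence the root-mean-square size $v$ of these variables bounds the consensus error, the local drift and the movement of the average. We never expand the local directions in order to estimate these errors, so the separate feedback loops merge into one, of the form $v\le\frac12v+(\text{inputs})$.

\item \emph{One lemma handles the network.} In an unsquared norm over the trajectory, the triangle inequality shows that random mixing turns a perturbation into a disagreement at most $2/\lambda_p$ times as large, where $\lambda_p$ is the expected mixing rate. We apply this once to the models and once to the tracking variables. There are no weights or Young parameters to tune.

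\item \emph{The bound is explicit.} Theorem~\ref{thm:explicit} has numerical constants and needs only two upper bounds on the step-sizes. Its proof also accounts for the dependence of the new gradients on the latest mixing matrix (Remark~\ref{rem:dependence}).
\end{enumerate}

\subsection{Related works}

\paragraph{Analyses of stochastic gradient tracking.}
The closest work is \cite{WC23}, and we know of no other proof of its theorem. Its linear-system method also appears in \cite{PN21,XKK21,GC23}. Related algorithms with local updates are analyzed in \cite{LLKS23,HXC25}. In particular, \cite{HXC25} treats the nonconvex case by accumulating and decoupling the consensus and tracking errors, for a fixed graph and with gradients evaluated at a snapshot point. Recently, \cite{A26} streamlined the analysis over deterministic time-varying graphs by constructing a time-varying Lyapunov norm, for convex problems without local updates. Some of these works have a sharper dependence on the spectral gap in their own settings, but their theorems do not cover \alg.

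\paragraph{Small-gain arguments.}
Bounding norms of entire sequences and then closing a loop is the small-gain method of control theory. Nedi\'c, Olshevsky and Shi \cite{NOS17} applied it to deterministic, strongly convex gradient tracking with weighted supremum norms. Square-summed errors were used for deterministic gradient tracking by Xu, Zhu, Soh and Xie \cite{XZSX15}. We borrow this viewpoint. What we add is the choice of a single loop, through the size of the search directions, that covers noise, local updates and random mixing together. The tracking identity \eqref{eq:average} and the descent step (Lemma~\ref{lem:descent}) are standard; see \cite{NOS17} and \cite{KKM20,KLB20,WC23}, respectively. We include their proofs.

\subsection{Notation}
Vectors and matrices are boldface. We write $\|\cdot\|_2$ for the Euclidean or spectral norm and $\|\cdot\|_\F$ for the Frobenius norm. Column $i$ of a $d\times n$ matrix belongs to agent $i$, and $\nabla F(\bX):=[\nabla f_1(\bx_1),\dots,\nabla f_n(\bx_n)]$. Right multiplication by $\bJ:=\frac1n\one_n\one_n^\top$ averages the columns. The symbol $O(\cdot)$ hides only absolute constants.

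\section{Preliminaries}

\subsection{Communication graph and mixing matrix}
Gossip is described by a nonnegative doubly stochastic matrix $\bW\in\R^{n\times n}$ supported on the communication graph. Its mixing rate is $\lambda_w:=1-\|\bW-\bJ\|_2^2$. In round $k$, independently of the past, we set $\bW^k=\bJ$ with probability $p$ and $\bW^k=\bW$ otherwise. Define
\[
\lambda_p:=\lambda_w+p(1-\lambda_w),\qquad \rho:=\sqrt{1-\lambda_p}=\sqrt{(1-p)(1-\lambda_w)}.
\]
Double stochasticity gives $\bW^k\bJ=\bJ\bW^k=\bJ$ and $\|\bW^k-\bJ\|_2=\|\bW^k(\bI-\bJ)\|_2\le1$. Since $\E\|\bW^k-\bJ\|_2^2=\rho^2$,
\begin{equation}\label{eq:contract}
\E\|\bM(\bW^k-\bJ)\|_\F^2\le\rho^2\,\E\|\bM\|_\F^2\qquad\text{whenever $\bM$ is independent of $\bW^k$.}
\end{equation}

\subsection{Stochastic gradients}
A \emph{fresh stochastic gradient} at $\bX$ is the matrix with columns $\bg_i=\frac1b\sum_{\bz\in\mathcal{Z}_i}\nabla\ell(\bx_i;\bz)$. Here $\mathcal{Z}_i$ is a batch of size $b$ sampled uniformly from $\mathcal{D}_i$, independently of the other agents and of the past. Conditionally on the past, $\bg_i$ has mean $\nabla f_i(\bx_i)$.

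\section{The \alg~Algorithm}

We recall \cite[Algorithm 1]{WC23}, writing $(k,t)$ for the index denoted there by $(k+1,t)$. Fix step-sizes $\eta_l,\eta_c>0$ and a number $T_o\ge1$ of local updates. Start from $\bX^0=\bx^0\one_n^\top$ and $\bY^0=\bG^0$, where $\bG^0$ is a fresh stochastic gradient at $\bX^0$. Each round $k=0,\dots,K-1$ has two stages.
\begin{itemize}
\item \emph{Local updates.} Set $(\bX^{k,0},\bY^{k,0},\bG^{k,0})=(\bX^k,\bY^k,\bG^k)$. For $t=1,\dots,T_o$, let
\[
\bX^{k,t}=\bX^{k,t-1}-\eta_l\bY^{k,t-1},\qquad \bY^{k,t}=\bY^{k,t-1}+\bG^{k,t}-\bG^{k,t-1},
\]
where $\bG^{k,t}$ is a fresh stochastic gradient at $\bX^{k,t}$.
\item \emph{Communication.} Draw $\bW^k$ and let
\begin{align*}
\bX^{k+1}&=\big((1-\eta_c)\bX^k+\eta_c(\bX^{k,T_o}-\eta_l\bY^{k,T_o})\big)\bW^k,\\
\bY^{k+1}&=\big(\bY^{k,T_o}+\bG^{k+1}-\bG^{k,T_o}\big)\bW^k,
\end{align*}
where $\bG^{k+1}$ is a fresh stochastic gradient at $\bX^{k+1}$.
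\end{itemize}
Throughout, $\barx^k:=\frac1n\bX^k\one_n$, $\barX^k:=\bX^k\bJ$, and
\[
\eta:=\eta_c\eta_l,\qquad \tau:=T_o+1,\qquad \gamma:=\eta\tau.
\]

\section{Theoretical Guarantees}

\subsection{Assumptions}
The hypotheses are those of \cite{WC23}. The objective has a finite minimum $f^\star$, and the following hold.

\begin{assump}[Semi-decentralized network]\label{as:graph}
The expected mixing rate satisfies $\lambda_p\in(0,1]$.
\end{assump}

\begin{assump}[Smoothness]\label{as:smooth}
For all $i$ and all $\bx,\by\in\R^d$, $\|\nabla f_i(\bx)-\nabla f_i(\by)\|_2\le L\|\bx-\by\|_2$.
\end{assump}

\begin{assump}[Bounded variance]\label{as:var}
At every point, a fresh stochastic gradient satisfies $\E\|\bg_i-\nabla f_i(\bx_i)\|_2^2\le\sigma^2/b$ for all $i$.
\end{assump}

\subsection{Convergence analysis of \alg}
Put $\tilde f:=f(\barx^0)-f^\star$ and $\bPhi_y^0:=\bY^0-\bY^0\bJ$. Our goal is the following result.

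\begin{thm}[Convergence rate; Theorem 1 of \cite{WC23}]\label{thm:main}
Under Assumptions \ref{as:graph}--\ref{as:var}, let $\alpha\ge0.1$, $\eta_c=\alpha\sqrt{1+p}\,\lambda_p$ and $\eta_l\le\frac{\sqrt{1+p}\,\lambda_p}{360\alpha L(T_o+1)}$. Then, for every $K\ge1$,
\begin{align*}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(\barx^k)\|_2^2
&=O\left(\frac{\tilde f}{\eta T_oK}+\Big(L^2T_o^2\eta_l^2+\frac{L\eta}{n}\Big)\frac{\sigma^2}{b}\right)\\
&\quad+O\left(\frac{(1-p)L^2T_o^2\eta^2}{(1+p)^2\lambda_p^4}\,\frac{\sigma^2}{b}+\frac{\E\|\bPhi_y^0\|_\F^2}{nK}\right).
\end{align*}
\end{thm}

We obtain it from an explicit bound in which one parameter $\kappa$ carries the cost of both the network and the local updates. Both theorems are proved in Appendix~\ref{app:thm}, from the lemmas of Appendix~\ref{app:lemmas}.

\begin{thm}[Explicit rate]\label{thm:explicit}
Under Assumptions \ref{as:graph}--\ref{as:var}, suppose that
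\begin{equation}\label{eq:steps}
L\tau\eta_l\le\frac{\lambda_p}{25}\quad\text{and}\quad L\tau\eta\le\frac{\lambda_p^2}{100},
\qquad\text{so that}\qquad
\kappa:=L\tau\Big(\frac{\eta_l}{\lambda_p}+\frac{2\rho\eta}{\lambda_p^2}\Big)\le0.06 .
\end{equation}
Then, for every $K\ge1$,
\begin{equation}\label{eq:explicit}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(\barx^k)\|_2^2\le\frac{3\tilde f}{\eta\tau K}+\frac{3L\eta\sigma^2}{nb}+500\,\kappa^2\left(\frac{\sigma^2}{b}+\frac{\E\|\bPhi_y^0\|_\F^2}{nK}\right).
\end{equation}
\end{thm}

The usual tuning, carried out in Appendix~\ref{app:cor}, recovers the mini-batch and full-batch rates of \cite{WC23}.

\begin{corollary}[Tuned rate]\label{cor:tuned}
Under Assumptions \ref{as:graph}--\ref{as:var}, let $\tilde f>0$. For every $K\ge1$ there are step-sizes for which the left side of \eqref{eq:explicit} is
\[
O\left(\Big(\frac{L\tilde f\sigma^2}{nT_obK}\Big)^{1/2}+\Big(\frac{L\tilde f\sigma}{\lambda_p^2\sqrt b\,K}\Big)^{2/3}+\frac{L\tilde f}{\lambda_p^2K}+\frac{\E\|\bPhi_y^0\|_\F^2}{nK}\right).
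\]
\end{corollary}

\begin{remark}[Dependence on the mixing matrix]\label{rem:dependence}
The gradient $\bG^{k+1}$ is evaluated at $\bX^{k+1}$ and therefore depends on $\bW^k$. For $0<p<1$, the contraction \eqref{eq:contract} thus cannot be applied directly to $\bG^{k+1}-\bG^k$, as is done at the start of the proof of \cite[Lemma 6]{WC23}. For this term we use only $\|\bW^k-\bJ\|_2\le1$. The factor $1-p$ in Theorem~\ref{thm:main} survives because the model update supplies it.
\end{remark}

\begin{remark}[Other random networks]
The proof of Theorem~\ref{thm:explicit} applies verbatim to any nonnegative doubly stochastic matrices $\bW^k$ that are independent of the past and satisfy \eqref{eq:contract} with $\rho^2=1-\lambda_p<1$.
\end{remark}

\section{Conclusions}
The convergence of \alg~follows from three scalar inequalities. The drift is bounded by the search directions, the search directions by the gradient and the drift, and the gradient by the drift through the descent lemma. We have not tried to optimize the dependence on $\lambda_p$. It would be interesting to see whether compressed or variance-reduced variants admit an equally short analysis.

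\appendix

\section{Technical Lemmas}\label{app:lemmas}

Assumptions \ref{as:graph}--\ref{as:var} are in force throughout. Let $\bV^k:=\frac1\tau\sum_{t=0}^{T_o}\bY^{k,t}$. Summing the local updates turns the algorithm into
\begin{align}
\bX^{k,t}&=\bX^k-\eta_l\textstyle\sum_{r=0}^{t-1}\bY^{k,r}, & \bY^{k,t}&=\bY^k+\bG^{k,t}-\bG^k,\label{eq:local}\\
\bX^{k+1}&=(\bX^k-\gamma\bV^k)\bW^k, & \bY^{k+1}&=(\bY^k+\bG^{k+1}-\bG^k)\bW^k.\label{eq:round}
\end{align}
Multiply on the right by $\bJ$. Then $(\bY^k-\bG^k)\bJ$ does not depend on $k$, and it vanishes at $k=0$. Hence
\begin{equation}\label{eq:average}
\bY^{k,t}\bJ=\bG^{k,t}\bJ,\qquad \barX^{k+1}=\barX^k-\gamma\bV^k\bJ.
\end{equation}

For a sequence $\bA=(\bA^k)_{k=0}^{K-1}$ of random $d\times n$ matrices, define
\[
\tn{\bA}:=\Big(\frac1{nK}\sum_{k=0}^{K-1}\E\|\bA^k\|_\F^2\Big)^{1/2}.
\]
This is an $L^2$ norm, so it obeys the triangle inequality. Our three unknowns are the sizes of the gradient, the drift and the search directions:
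\[
g:=\Big(\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(\barx^k)\|_2^2\Big)^{1/2},\qquad
e:=\max_{0\le t\le T_o}\tn{\bX^{\cdot,t}-\barX},\qquad
v:=\max_{0\le t\le T_o}\tn{\bY^{\cdot,t}}.
\]
They are finite, since every update preserves square integrability under Assumptions \ref{as:smooth} and \ref{as:var}. Note that $\tn{\bV}\le v$. We also abbreviate $s:=\sigma/\sqrt b$ and $\zeta:=\big(\E\|\bPhi_y^0\|_\F^2/(nK)\big)^{1/2}$.

\subsection{Property of random mixing}

\begin{lemma}[Perturbed mixing]\label{lem:mix}
Let $\bA,\bB,\bC$ have finite norm and satisfy $\bA^{k+1}=(\bA^k+\bB^k+\bC^k)\bW^k$ for $0\le k\le K-2$. Suppose that $(\bA^k,\bB^k)$ is independent of $\bW^k$; no independence is required of $\bC^k$. Then
\[
\tn{\bA-\bA\bJ}\le\frac2{\lambda_p}\big(a_0+\rho\tn{\bB}+\tn{\bC}\big),\qquad
a_0:=\Big(\frac{\E\|\bA^0-\bA^0\bJ\|_\F^2}{nK}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\bPhi^k:=\bA^k-\bA^k\bJ$. Since $\bW^k(\bI-\bJ)=\bW^k-\bJ$ and $\bJ(\bW^k-\bJ)=\boldsymbol 0$,
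\[
\bPhi^{k+1}=(\bPhi^k+\bB^k)(\bW^k-\bJ)+\bC^k(\bW^k-\bJ).
\]
Thus $\bPhi$ is the sum of $(\bPhi^0,\boldsymbol 0,\dots,\boldsymbol 0)$ and the two sequences on the right, each delayed by one round. A delay inserts a zero and drops the last term, so it does not increase the norm. By \eqref{eq:contract} and $\|\bW^k-\bJ\|_2\le1$,
\[
\tn{\bPhi}\le a_0+\rho\big(\tn{\bPhi}+\tn{\bB}\big)+\tn{\bC}.
\]
Rearrange, using $1-\rho=\lambda_p/(1+\rho)\ge\lambda_p/2$.
\end{proof}

\subsection{Bounding the drift and the search directions}

\begin{lemma}[Drift]\label{lem:drift}
With $\kappa$ defined as in \eqref{eq:steps}, $Le\le\kappa\lambda_pv$.
\end{lemma}

\begin{proof}
By \eqref{eq:round}, Lemma~\ref{lem:mix} applies to $(\bX,-\gamma\bV,\boldsymbol 0)$ with $a_0=0$, because $\bX^k$ and $\bV^k$ are computed before $\bW^k$ is drawn. It gives $\tn{\bX-\barX}\le2\rho\gamma v/\lambda_p$. By \eqref{eq:local}, $\tn{\bX^{\cdot,t}-\bX}\le\tau\eta_lv$. Add the two bounds and multiply by $L$.
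\end{proof}

\begin{lemma}[Search directions]\label{lem:direction}
$\lambda_pv\le g+2\zeta+7(s+Le)+2L\gamma v$.
\end{lemma}

\begin{proof}
We compare every stochastic gradient with $\bH^k:=\nabla F(\barX^k)$. Let $\delta:=s+Le$. Then
\[
\tn{\bG^{\cdot,t}-\bH}\le\delta\quad(0\le t\le T_o),\qquad
\|\bH^{k+1}-\bH^k\|_\F\le L\gamma\|\bV^k\|_\F,\qquad
\tn{\bH\bJ}=g.
\]
The first bound follows from Assumptions \ref{as:smooth} and \ref{as:var}, the second from smoothness and \eqref{eq:average}, and the equality from $\bH^k\bJ=\nabla f(\barx^k)\one_n^\top$. Set $\bC^{K-1}:=\boldsymbol 0$ and, for $k\le K-2$,
\[
\bC^k:=\bG^{k+1}-\bG^k=(\bG^{k+1}-\bH^{k+1})+(\bH^{k+1}-\bH^k)+(\bH^k-\bG^k),
\]
so that $\tn{\bC}\le2\delta+L\gamma v$. By \eqref{eq:local} and \eqref{eq:average},
\[
\bY^{k,t}=\bG^k\bJ+(\bG^{k,t}-\bG^k)+(\bY^k-\bY^k\bJ).
\]
Take norms, and bound the last term by Lemma~\ref{lem:mix} applied to $(\bY,\boldsymbol 0,\bC)$, for which $a_0=\zeta$:
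\[
v\le(g+\delta)+2\delta+\frac2{\lambda_p}\big(\zeta+2\delta+L\gamma v\big).
\]
Multiply by $\lambda_p$ and use $\lambda_p\le1$.
\end{proof}

\subsection{Descent lemma}

\begin{lemma}[Descent]\label{lem:descent}
If $L\gamma\le\frac12$, then $\displaystyle g^2\le\frac{2\tilde f}{\gamma K}+\frac{2L\eta s^2}{n}+L^2e^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:average}, $\barx^{k+1}=\barx^k-\gamma(\bh^k+\bxi^k)$, where
\[
\bh^k:=\frac1{n\tau}\sum_{t=0}^{T_o}\sum_{i=1}^n\nabla f_i(\bx_i^{k,t}),\qquad
\bxi^k:=\frac1{n\tau}\sum_{t=0}^{T_o}\sum_{i=1}^n\big(\bg_i^{k,t}-\nabla f_i(\bx_i^{k,t})\big).
\]
Ordered by $t$ and then by $i$, the $n\tau$ summands of $\bxi^k$ are martingale differences, and $\barx^k$ is determined before any of them is sampled. Hence $\E\langle\nabla f(\barx^k),\bxi^k\rangle=0$ and $\E\|\bxi^k\|_2^2\le s^2/(n\tau)$. By the smoothness of $f$, and then by $L\gamma^2\le\gamma/2$,
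\begin{align*}
\E f(\barx^{k+1})-\E f(\barx^k)
&\le-\gamma\,\E\langle\nabla f(\barx^k),\bh^k\rangle+L\gamma^2\big(\E\|\bh^k\|_2^2+\E\|\bxi^k\|_2^2\big)\\
&\le-\frac\gamma2\,\E\|\nabla f(\barx^k)\|_2^2+\frac\gamma2\,\E\|\bh^k-\nabla f(\barx^k)\|_2^2+\frac{L\gamma\eta s^2}{n}.
\end{align*}
Jensen's inequality and smoothness give $\|\bh^k-\nabla f(\barx^k)\|_2^2\le\frac{L^2}{n\tau}\sum_{t=0}^{T_o}\|\bX^{k,t}-\barX^k\|_\F^2$. The expectation of the right side, averaged over $k$, is at most $L^2e^2$. Now sum over $k<K$, use $f(\barx^K)\ge f^\star$, and divide by $\gamma K/2$.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:explicit}}\label{app:thm}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
By \eqref{eq:steps}, $\kappa\le0.06$ and $2L\gamma\le0.02\lambda_p$. Substituting Lemma~\ref{lem:drift} into Lemma~\ref{lem:direction} gives
\[
\lambda_pv\le g+2\zeta+7s+(7\kappa+0.02)\lambda_pv\le g+2\zeta+7s+\tfrac12\lambda_pv.
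\]
Therefore $Le\le\kappa\lambda_pv\le2\kappa(g+2\zeta+7s)$, and by the Cauchy--Schwarz inequality,
\[
L^2e^2\le8\kappa^2g^2+8\kappa^2(2\zeta+7s)^2\le\tfrac1{10}g^2+424\kappa^2(\zeta^2+s^2).
\]
Insert this into Lemma~\ref{lem:descent}, move $g^2/10$ to the left, and multiply by $10/9$. This proves \eqref{eq:explicit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The step-sizes satisfy \eqref{eq:steps}, since
\[
L\tau\eta_l\le\frac{\sqrt2\,\lambda_p}{36}\le\frac{\lambda_p}{25},\qquad L\tau\eta\le\frac{(1+p)\lambda_p^2}{360}\le\frac{\lambda_p^2}{100}.
\]
So \eqref{eq:explicit} holds, and its first two terms have the required form. The term $500\kappa^2\zeta^2$ is at most $2\zeta^2$, because $\kappa\le0.06$. It remains to bound $\kappa^2s^2$. From $\eta_c\ge\lambda_p/10$ we get $\eta_l\le10\eta/\lambda_p$, and thus
\[
\frac{\eta_l}{\lambda_p}=\eta_l+\frac{\rho^2\eta_l}{\lambda_p}\le\eta_l+\frac{10\rho\eta}{\lambda_p^2}.
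\]
Using $\tau\le2T_o$, $\rho^2\le1-p$ and $1+p\le2$, we conclude that
\[
\kappa^2\le L^2\tau^2\Big(\eta_l+\frac{12\rho\eta}{\lambda_p^2}\Big)^2=O\left(L^2T_o^2\eta_l^2+\frac{(1-p)L^2T_o^2\eta^2}{(1+p)^2\lambda_p^4}\right).\qedhere
\]
\end{proof}

\section{Proof of Corollary \ref{cor:tuned}}\label{app:cor}
We balance the terms as in \cite{KLB20}. Take $\eta_c=\lambda_p$ and $\eta_l=\gamma/(\lambda_p\tau)$, where
\[
\gamma=\min\left\{\frac{\lambda_p^2}{100L},\ \Big(\frac{n\tau\tilde f}{Ls^2K}\Big)^{1/2},\ \Big(\frac{\lambda_p^4\tilde f}{L^2s^2K}\Big)^{1/3}\right\}
\]
and the last two entries are omitted if $s=0$. Then \eqref{eq:steps} holds and $\kappa\le3L\gamma/\lambda_p^2$, so \eqref{eq:explicit} gives
\[
g^2=O\left(\frac{\tilde f}{\gamma K}+\frac{L\gamma s^2}{n\tau}+\frac{L^2\gamma^2s^2}{\lambda_p^4}+\zeta^2\right).
\]
In the first term, bound $1/\gamma$ by the sum of the reciprocals of the entries of the minimum. In the second and third terms, bound $\gamma$ by the second and third entries, respectively. This yields the stated rate. \qed

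\end{document}
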